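\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}

\title{Short proofs for Zamani's bounds for nonconvex quadratically constrained quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zamani's theorem that, for standard quadratic programs, his cubic bound equals the first-level bound of the Parrilo hierarchy. The proof reads the multipliers as functions on the unit sphere and replaces convex duality by one tangent plane. We also derive his exactness theorem for the quadratic bound on the box from a compactness argument. Both proofs are self-contained. In addition, we show that the quadratic bound need not be attained, and that several enlargements of the cubic bound leave its value on standard quadratic programs unchanged.
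\end{abstract}

\noindent\textbf{Keywords:} Quadratically constrained quadratic programming; Standard quadratic programming; Parrilo hierarchy; Sum of squares

\section{Introduction}

Let $q_0,\dots,q_m$ be quadratic functions on $\R^n$, let $A$ be a real $p\times n$ matrix and let $d\in\R^p$. This note concerns lower bounds for the problem
\begin{equation}\tag{QCQP}\label{P}
\begin{array}{ll}
\min & q_0(x)\\
\text{s.t.} & q_i(x)\le 0,\quad i=1,\dots,m,\\
 & Ax=d,\quad x\in[0,1]^n.
\end{array}
\end{equation}
Zamani \cite{Za} obtained such bounds by letting the Lagrange multipliers be affine or quadratic functions. His paper contains two theorems. The main one, \cite[Theorem 3.3]{Za}, identifies his cubic bound for standard quadratic programs with the first level of the Parrilo hierarchy \cite{Par}. The other, \cite[Theorem 2.2]{Za}, says that a quadratic bound is exact when no constraint function changes sign on the polytope defined by the linear constraints. We prove both from the definitions.

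Zamani's proof of the first theorem rests on the description of Parrilo's cone by linear matrix inequalities \cite{Par,BdK}. He dualizes each convex multiplier, homogenizes it, splits it into a semidefinite and a non-negative matrix, and rearranges these matrices to fit that description. The closest later work known to us is by Laurent and Vargas \cite[Theorem 3.1]{LV}, who showed that Parrilo's cones, at every level, are given by the truncated preordering of the simplex. The theorem can be deduced from their result once the convex multipliers have been dualized. Their proof combines a decomposition theorem of Zuluaga et al.\ \cite[Proposition 9]{ZVP} with three lemmas on homogenization and on the parity of degrees.

The proof below needs no duality theorem, no system of matrix inequalities and no homogenization lemma. One direction follows by multiplying sums of squares on the sphere, and the other by squaring a cubic form. The individual devices are known. The passage between a form and its restriction to the sphere is used by de Klerk et al.\ \cite{dKLP} and in \cite{LV}. Sorting monomials by the parity of their exponents is the idea behind the descriptions in \cite{Par,BdK,ZVP}. Certifying non-negativity of a convex polynomial from a constrained minimizer appears in Lasserre \cite{Las}. Our contribution is the short route through them.

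For the exactness theorem, Zamani separates cones of matrices, and he notes that conic duality together with a result of Bao et al.\ \cite{Bao} gives another proof. We use the classical penalty argument instead, which Debreu \cite{Deb} applied to quadratic forms. Penalties of this kind were used for copositive relaxations by Arima et al.\ \cite{AKK} and Kim et al.\ \cite{KKT}. Cifuentes et al.\ \cite{CDX} constructed explicit near-optimal multipliers for mixed binary quadratic programs by means of a stability theorem. Here compactness suffices.

Section 2 treats the quadratic bound and Section 3 the cubic bound. The two sections are independent.

\subsection{Notation}

We follow the notation of \cite{Za}. The unit vectors are $e_1,\dots,e_n$, their sum is $e$, and $A_i$ is row $i$ of $A$. We put $B=[0,1]^n$, $\cX=\{x\in B: Ax=d\}$ and $\Delta=\{x\in\R^n_+: e^Tx=1\}$. For $y\in\R^n$, let $y^{(2)}=(y_1^2,\dots,y_n^2)^T$. A form is a homogeneous polynomial.

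The polynomials of degree at most one and at most two make up $\cA(\R^n)$ and $\cQ(\R^n)$. Those that are non-negative on a set $D$ make up $\cA_+(D)$ and $\cQ_+(D)$, and $\cQ^c_+(D)$ consists of the convex members of $\cQ_+(D)$. The polynomials with non-negative coefficients and degree at most two and at most three make up $\cQ^N(\R^n)$ and $\cC^N(\R^n)$.

\section{Quadratic bounds}

Let $F$ be the feasible set of \eqref{P} and $v$ its optimal value, with $v=+\infty$ if $F$ is empty. Zamani's bound with ground set $B$ is
\begin{equation}\label{QB}
\begin{array}{ll}
\sup & \ell\\
\text{s.t.} & \displaystyle q_0(x)-\ell+\sum_{i=1}^m\lambda_iq_i(x)+\sum_{i=1}^p\alpha_i(x)(A_ix-d_i)\in\cQ_+(B),\\
 & \lambda\ge0,\quad \alpha_1,\dots,\alpha_p\in\cA(\R^n).
\end{array}
\end{equation}
It is called exact if its value is $v$. We need the following standard fact.

\begin{lemma}\label{pen}
Let $f$ and $g$ be continuous on a compact set $D$. If $g\ge0$ on $D$ and $f>0$ at every zero of $g$, then $f+tg>0$ on $D$ for some $t\ge0$.
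\end{lemma}
\begin{proof}
The relatively open sets $\{x\in D: f(x)+tg(x)>0\}$ increase with $t\ge 0$ and cover $D$. By compactness, one of them is $D$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.2]{Za}}]\label{T1}
Suppose that, for each $i=1,\dots,m$, either $q_i\le0$ on $\cX$ or $q_i\ge0$ on $\cX$. Then bound \eqref{QB} is exact.
\end{theorem}
\begin{proof}
Evaluating the constraint of \eqref{QB} at the points of $F$ shows that every feasible $\ell$ is at most $v$.

Now let $\ell<v$. Put $I=\{i\ge1: q_i\ge0\text{ on }\cX\}$ and $g=\sum_{i\in I}q_i$. The constraints outside $I$ hold throughout $\cX$, so $F=\{x\in\cX: g(x)=0\}$. Lemma \ref{pen} gives $s\ge0$ with $q_0-\ell+sg>0$ on $\cX$. Applied again, on $B$, it gives $t\ge0$ with
\[
q_0(x)-\ell+sg(x)+t\|Ax-d\|^2>0,\qquad x\in B.
\]
Thus $\ell$ is feasible, with $\lambda_i=s$ for $i\in I$, $\lambda_i=0$ otherwise, and $\alpha_i(x)=t(A_ix-d_i)$.
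\end{proof}

Problem \eqref{QB} is written with ``max'' in \cite{Za}. The next example shows that it has to be read as a supremum, even when $m=0$. For non-attainment in the copositive dual of a binary program, see \cite[Theorem 3(d)]{CDX}.

\begin{example}
Let $q_0(x)=2x_1(1-x_1)+2x_2(1-x_2)-x_1x_2$ and $\cX=\{x\in[0,1]^3: 2x_1+2x_2+4x_3=3\}$. The function $q_0$ is concave and vanishes at the five vertices of $\cX$,
\[
(0,0,\tfrac34),\quad(1,0,\tfrac14),\quad(0,1,\tfrac14),\quad(1,\tfrac12,0),\quad(\tfrac12,1,0),
\]
so $v=0$. Suppose that $L=q_0+\alpha\,(2x_1+2x_2+4x_3-3)$ is non-negative on $B$ for some affine $\alpha$. Then these five points minimize $L$ over $B$. At the first three we have $0<x_3<1$, hence $0=\partial L/\partial x_3=4\alpha$. They are not collinear, so $\alpha$ vanishes on $\cX$. At the last point we then get $\partial L/\partial x_1=\partial q_0/\partial x_1=-1$, which is impossible since $0<x_1<1$ there. Hence \eqref{QB} is not attained. In particular, the identity $\cQ_+(\cX)=\cQ_+(B)+\{\sum_i\alpha_i(x)(A_ix-d_i)\}$ in the proof of \cite[Theorem 2.2]{Za} requires a closure on its right side.
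\end{example}

\section{Cubic bounds}

For a symmetric matrix $Q$, the standard quadratic program is
\begin{equation}\tag{StQP}\label{SQ}
\min\{x^TQx: x\in\Delta\}.
\end{equation}
Zamani's cubic bound for it is
\begin{equation}\label{CB}
\begin{array}{ll}
\sup & \ell\\
\text{s.t.} & \displaystyle x^TQx-\ell-\sum_{i=1}^n\alpha_i(x)x_i+\alpha_{n+1}(x)(e^Tx-1)-\kappa(x)\in\cQ_+(\R^n),\\
 & \alpha_1,\dots,\alpha_n\in\cQ^c_+(\Delta),\quad\alpha_{n+1}\in\cQ(\R^n),\quad\kappa\in\cC^N(\R^n).
\end{array}
\end{equation}
Parrilo's cone $\cP^1$ consists of the symmetric matrices $M$ for which $\|y\|^2\,(y^{(2)})^TMy^{(2)}$ is a sum of squares of polynomials. The corresponding bound is
\[
p^1_Q=\sup\{\ell: Q-\ell ee^T\in\cP^1\}.
\]

The map $y\mapsto y^{(2)}$ sends the unit sphere onto $\Delta$. For $k\ge1$, let $\cK_k$ be the set of polynomials $q$ such that $q(y^{(2)})$ agrees \emph{on the unit sphere} with a sum of squares of forms of degree $k$. Clearly, $\cK_k$ is a convex cone, membership in it depends only on the values of $q$ on $\Delta$, and
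\begin{equation}\label{mult}
\cK_j\cdot\cK_k\subseteq\cK_{j+k}.
\end{equation}
Since $\|y\|^2=1$ on the sphere, we have $1\in\cK_1$, and so $\cK_1\subseteq\cK_2\subseteq\cK_3$.

\begin{lemma}\label{conv}
We have $\cA_+(\Delta)\subseteq\cK_1$ and $\cQ^c_+(\Delta)\subseteq\cK_2$.
\end{lemma}
\begin{proof}
An affine function $a$ satisfies $a(y^{(2)})=\sum_ia(e_i)y_i^2$ on the sphere. Hence $a^2\in\cK_2$, and $a\in\cK_1$ if $a\ge0$ on $\Delta$.

Let $q\in\cQ^c_+(\Delta)$, let $z$ minimize $q$ over $\Delta$, and put $t(x)=q(z)+\nabla q(z)^T(x-z)$. By minimality, $t\ge q(z)\ge0$ on $\Delta$, so $t\in\cK_1$. By convexity, $q-t=\frac12(x-z)^T\nabla^2q\,(x-z)$ is a sum of squares of affine functions, so $q-t\in\cK_2$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3]{Za}}]\label{T2}
A number $\ell$ is feasible for \eqref{CB} if and only if $Q-\ell ee^T\in\cP^1$. In particular, the value of \eqref{CB} is $p^1_Q$.
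\end{theorem}
\begin{proof}
Consider the cubic form $h(x)=(e^Tx)\,x^T(Q-\ell ee^T)x$. By definition, $Q-\ell ee^T\in\cP^1$ means that $h(y^{(2)})$ is a sum of squares.

Let $\ell$ be feasible, and call the left side of the constraint $\sigma$. On $\Delta$ we have
\[
h=x^TQx-\ell=\sigma+\sum_{i=1}^n\alpha_ix_i+\kappa.
\]
A quadratic function that is non-negative on $\R^n$ is convex. So Lemma \ref{conv} gives $\sigma,\alpha_i\in\cK_2$ and $x_i\in\cK_1$, and \eqref{mult} gives $\alpha_ix_i,\kappa\in\cK_3$. Therefore $h\in\cK_3$, that is, $h(y^{(2)})$ agrees on the sphere with a sum of squares of cubic forms. Both are forms of degree six, so they agree everywhere.

Conversely, let $h(y^{(2)})=\sum_rg_r(y)^2$. Each $g_r$ is a cubic form, because the terms of lowest and of highest degree in a sum of squares cannot cancel. Any cubic form can be written as
\[
g(y)=\sum_iy_i\,\bigl(u_i^Ty^{(2)}\bigr)+\sum_{i<j<k}c_{ijk}\,y_iy_jy_k,\qquad u_i\in\R^n,\ c_{ijk}\in\R.
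\]
The product of two different summands is odd in some variable. Hence, with $x=y^{(2)}$, the part of $g^2$ in which all exponents are even is
\[
\sum_ix_i\,(u_i^Tx)^2+\sum_{i<j<k}c_{ijk}^2\,x_ix_jx_k.
\]
All exponents in $h(y^{(2)})$ are even, so summing over $r$ yields $h=\sum_i\alpha_ix_i+\kappa$, where each $\alpha_i$ is a sum of squares of linear forms and $\kappa\in\cC^N(\R^n)$. Finally, put $s=e^Tx$ and $\alpha_{n+1}=x^TQx-\ell(1+s+s^2)$. Then
\[
x^TQx-\ell+\alpha_{n+1}\,(s-1)=s\,x^TQx-\ell s^3=h,
\]
so the left side of the constraint in \eqref{CB} is the zero polynomial, and $\ell$ is feasible.
\end{proof}

This completes the proof of both theorems. The second half of the last proof also recovers the observation in \cite{Za} that $\alpha_1,\dots,\alpha_n$ may be restricted to positive semi-definite quadratic forms.

The first half uses only membership in $\cK_3$. It therefore applies to the other cones that Zamani suggests for cubic bounds, and to the multipliers of the constraints $x_i\le1$, which occur in his bound for \eqref{P} but not in \eqref{CB}.

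\begin{proposition}
The value of \eqref{CB} remains $p^1_Q$ after any or all of the following changes.
\begin{enumerate}
\item[(i)] Terms $\gamma_i(x)(x_i-1)$ are added to the constraint, and $\alpha_i,\gamma_i$ $(i=1,\dots,n)$ range over $\cQ^c_+(\Delta)+\cQ^N(\R^n)$.
\item[(ii)] To $\kappa$ one may add any cubic $q$ that is convex and non-negative on $\R^n_+$.
\item[(iii)] To $\kappa$ one may add any cubic $q$ for which $q(y^{(2)})$ is a sum of squares.
\end{enumerate}
\end{proposition}
\begin{proof}
The changes enlarge the feasible set, so it suffices to show that the new terms in the expression for $h$ on $\Delta$ belong to $\cK_3$.

For (i), note that $1-x_i\in\cK_1$ and $\cQ^N(\R^n)\subseteq\cK_2$.

For (ii), choose $z$ and $t\in\cK_1$ as in the proof of Lemma \ref{conv}. The Hessian of $q$ is affine in $x$, so Taylor's formula gives, for $x\in\Delta$,
\[
q(x)-t(x)=\tfrac12(x-z)^T\nabla^2q\bigl(\tfrac{2z+x}3\bigr)(x-z)
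=\tfrac12\sum_ix_i\,(x-z)^T\nabla^2q\bigl(\tfrac{2z+e_i}3\bigr)(x-z).
\]
The Hessians on the right are positive semi-definite, so each summand lies in $\cK_1\cdot\cK_2$.

For (iii), write $q(y^{(2)})=\sum_r(a_r+b_r)^2$, where $a_r$ has terms of degrees $0$ and $2$ only, and $b_r$ of degrees $1$ and $3$ only. Averaging over $y$ and $-y$ gives $q(y^{(2)})=\sum_r(a_r^2+b_r^2)$. On the sphere, $a_r$ agrees with a quadratic form and $b_r$ with a cubic form. Hence $q\in\cK_2+\cK_3=\cK_3$.
\end{proof}

\end{document}
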